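# How many more samples are needed to certify a classifier: the limits of sequential stopping

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Fu *et al.* (2005) proposed to retrain a classifier after each new subject and to stop once its error can be declared at most $\varepsilon$ with confidence $1-\alpha$. Their approach is intended for any classification rule whose error decreases weakly, with an unspecified lag. We ask how early any procedure with this guarantee can stop.

**Results:** Suppose that the error stays at or below $q<\varepsilon\le 1/2$ from an unknown sample size $\nu$ onwards, and let $I$ be the Bernoulli Kullback–Leibler divergence of $q$ from $\varepsilon$. In the worst case over classification rules, the best procedure needs $c^*\log\nu$ further subjects to leading order, where $1/(4\alpha I)\le c^*\le 8/(\alpha I)$ for $\alpha\le1/2$. For $q=0$ the constant is exactly $c^*=-1/\log(1-\alpha\varepsilon)$. The upper bound comes from a randomized stopping rule that is valid for every learning curve. The lower bound uses specially constructed gene-selection rules. It holds for independent, identically distributed data, under weak monotonicity with unknown lag, and against procedures that know the rule, see all the data and retrain without limit. The factor $1/\alpha$ disappears if the lag is known or an earlier classifier may be returned.

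## 1 INTRODUCTION

A sequential study pays for two groups of subjects. The first is needed before the classifier becomes accurate, and the second before the investigator can know that it has. The classification rule determines the size of the first group. A better stopping rule can shrink only the second.

Fu *et al.* (2005) based their stopping rule on the record of mistakes made on incoming subjects, and supported it with a large-sample argument. One might hope to improve it with sharper martingale bounds, cross-validation or the bootstrap. We treat their goal as a finite-sample requirement and determine how much any such improvement can gain, up to an absolute constant in general and exactly when the error falls to zero.

The difficulty is that the classifier returned at stopping has been trained on every subject and tested on none. In the worst case, the cost of this grows logarithmically with the time the rule took to learn, and is inversely proportional to $\alpha$.

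## 2 STOPPING RULE FOR THE CURRENT CLASSIFIER

Let $(X_i,Y_i)$, $i\ge1$, be independent feature–label pairs with distribution $P$ and binary labels, and let $\mathcal F_n$ be generated by the first $n$ pairs. A classification rule maps these pairs to a classifier $C_n$. Let $\pi_n$ be the conditional probability, given $\mathcal F_n$, that $C_n$ misclassifies a new subject. Up to a shift of the index, Fu *et al.* assume the following:

1. There is a finite lag $p_0$ such that $\pi_{i+p}\le\pi_i$ almost surely for all $i\ge1$ and $p\ge p_0$.
2. The limit of $\pi_n$ is positive.

A stopping rule is a variable $N\in\{1,2,\dots,\infty\}$ such that $\{N=n\}$ is determined by $\mathcal F_n$ and an independent uniform variable $U$ on $(0,1)$. It may be tailored to the classification rule, so every resampling method is allowed. As in Fu *et al.*, it is given no bound on $p_0$. We call $N$ *valid* if

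$$\Pr(N<\infty,\ \pi_N>\varepsilon)\le\alpha\quad\text{for every }P.\tag{V}$$

Throughout, $0<\alpha<1$ and $0\le q<\varepsilon\le1/2$. The *settling time* is

$$\nu=\min\{n\ge1:\pi_m\le q\text{ for all }m\ge n\},$$

which is random and may be infinite. We say that $N$ has *overhead* $c\ge0$ if for every $\beta>0$ there is a constant $B$ such that

$$\Pr(\nu<\infty,\ N>\nu+c\log\nu+B)\le\beta\quad\text{for every }P.\tag{O}$$

Let $c^*$ be the infimum of those $c$ for which every classification rule has a valid stopping rule with overhead $c$. Put

$$\Delta=\varepsilon-q,\qquad d=\log\frac{1-q}{1-\varepsilon},\qquad I=q\log\frac q\varepsilon+(1-q)d,\qquad \gamma=-\log(1-\alpha\Delta).$$

All proofs are in the Appendix.

**THEOREM 1.** *Let*

$$c_+=\frac1\gamma\quad\text{if }q=0,\qquad c_+=\frac{\big(1+\sqrt{1+d/\gamma}\big)^2}{I}\quad\text{if }q>0.$$

*For every $c>c_+$, the procedure below, with $\alpha_0$ close enough to $\alpha$, is valid and has overhead $c$ for every classification rule. Neither assumption is needed, and $B$ does not depend on the rule.*

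The procedure tests past classifiers on later subjects. An *audit* of $C_n$ starts from $L_0=1$. For each later subject it multiplies $L$ by $\varepsilon/q$ if $C_n$ errs, and by $(1-\varepsilon)/(1-q)$ otherwise. The audit is *passed* at $T=\min\{k\ge1:L_k<1\}$. If $q=0$, an error sets $L=\infty$ permanently.

1. Choose $\alpha_0\in(0,\alpha)$ and draw $U$. Put $g=1/(1-\alpha_0\Delta)$ and $w_r=(\alpha-\alpha_0)\Delta\mu_r$, where the weights $\mu_r\propto1/\{r\log^2(r+1)\}$, $r\ge1$, sum to one.
2. At step $n$, recruit a subject, update all open audits and train $C_n$.
3. Start a new *chain*, numbered $n$. It places the stake $w_n$ on $C_n$ and opens an audit of $C_n$.
4. Each older chain whose audit has just been passed places $g$ times its previous stake on $C_n$, and opens an audit of $C_n$.
5. Let $H_n$ be the total of all stakes placed so far. Stop if $H_n\ge U$, and otherwise return to Step 2.

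A stake is a probability of stopping. Stakes placed on accurate classifiers earn an allowance for later risk, which lets a chain grow geometrically. This idea comes from the $\alpha$-investing of Foster and Stine (2008).

Random timing against an arbitrary sequence was studied by Drucker (2013), who showed how to predict a zero in a sparse binary sequence; see also Qiao and Valiant (2019). The closest work is that of Lyu and Xu (2026), who also compare an accumulated statistic with a private uniform threshold. In our notation, they prove that order $1/(\alpha I)$ observations are necessary and sufficient to certify a strategy against an adaptive opponent. Their success guarantee concerns a strategy that is good from the start. Their validity guarantee assumes that a strategy does not recover after missing the target, which excludes a classifier that learns. Theorem 1 allows any number of recoveries.

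The lower bound of Lyu and Xu lets the opponent change the law of the observations. Here that law is fixed and every training subject can be reused, so a different construction is needed. For a fixed sample size, limits on error assessment were proved by Luo and Barber (2024) for black-box tests of average error, and by Gastpar *et al.* (2024) for estimators that know the rule. Those results do not address the choice of a stopping time.

## 3 LOWER BOUNDS WITH LARGE SAMPLES

**THEOREM 2.** *Let*

$$c_-=\max\left\{\frac1\gamma,\ \frac{1}{I\log\{1+e\alpha/(1-\alpha)\}}\right\}.$$

*For every $c<c_-$ there are a deterministic classification rule and a family of distributions on which no stopping rule satisfies both (V) and (O). Assumption 1 holds for every member of the family, and so does Assumption 2 if $q>0$.*

**COROLLARY.** *If $q=0$, then $c^*=-1/\log(1-\alpha\varepsilon)$. For every $q<\varepsilon$ and $\alpha\le1/2$,*

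$$\frac1{4\alpha I}\le c^*\le\frac8{\alpha I}.$$

Thus weak monotonicity with unknown lag saves at most a constant factor over having no assumption, and saves nothing at $q=0$.

The rules in Theorem 2 use the order of recruitment. The next result shows that the factor $1/\alpha$ persists without it.

**THEOREM 3.** *For every $c<1/[-\Delta\log(1-\alpha)]$ there is a deterministic classification rule, invariant under permutations of the sample, that has no valid stopping rule with overhead $c$.*

Assumption 1 is not claimed for this rule. The bound has the order of $c_+$ when $q\le\varepsilon/2$ and $\alpha\le1/2$, because then $I\ge\Delta^2/(2\varepsilon)\ge\Delta/4$.

The record of mistakes alone is not enough when $q>\alpha\varepsilon$. Let $Q_n$ indicate that $C_{n-1}$ misclassifies subject $n$.

**PROPOSITION.** *Suppose that a stopping rule uses only $Q_2,Q_3,\dots$ and $U$, and satisfies (V) for all classification rules and distributions obeying Assumptions 1 and 2. Applied to a fixed classifier with error $q\in(0,\varepsilon)$, it stops with probability at most $\alpha\varepsilon/q$.*

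**REMARKS**

1. If $p_0$ is known, or if an earlier classifier may be returned, standard likelihood-ratio tests give any overhead above $1/I$ (Section A.4). Table 1 compares this with $c^*$.
2. The level $q$ need not be known. Enumerate the rationals $q_j\in[0,\varepsilon)$, and for each $j$ run the chains $r\ge j$ with their stakes multiplied by $2^{-j}$. The proof of Theorem 1 treats chains separately, so its conclusion holds for all $q_j$ at once, with $B$ depending on $j$. This valid rule stops almost surely on $\{\limsup\pi_n<\varepsilon\}$.
3. At $q=0$, a chain grows along a run of correct classifications and ends at the first mistake. The procedure is then a randomized form of the criterion of Fu *et al.* that stops after $\log\alpha/\log(1-\varepsilon)$ consecutive successes. For $\alpha=0.05$ and $\varepsilon=0.1$ their run has length 29, whereas the worst-case requirement grows as $199.5\log\nu$.

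**Table 1.** Bounds on the overhead for $\alpha=0.05$

| $\varepsilon$ | $q$ | $1/I$ | $c^*$ |
|---|---|---|---|
| 0.2 | 0 | 4.5 | 99.5 |
| 0.1 | 0 | 9.5 | 199.5 |
| 0.1 | 0.05 | 59.9 | 447 to 1982 |
| 0.2 | 0.15 | 119.4 | 892 to 4329 |

## 4 CLASSIFICATION RULES THAT ARE HARD TO CERTIFY

Fix $\alpha_1\in(\alpha,1)$. Both examples put a prior on $P$ that keeps the current classifier inaccurate with posterior probability about $\alpha_1$ or more. A valid procedure must then often wait. Meanwhile, runs of accurate classifiers of logarithmic length occur by chance, as in the law of Erdős and Rényi (1970). We arrange for the error to settle at the start of such a run.

### 4.1 Example 1: selecting one gene from a large panel

The label is a fair coin. The features are a positive integer $D$ common to all subjects, a flag present with probability $\delta$, and countably many binary genes. A gene *errs* when it differs from the label. The flag and the error indicators are independent of the label. Given the flag, the genes err independently.

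Each gene is *good* or *bad*. On a flagged subject the two types err with probabilities $\rho_g$ and $\rho_b$. On an unflagged subject both err with probability $\rho_0$. With $\omega_1=\alpha_1/(1-\alpha_1)$, we use two settings:

- **(a)** $\delta=1$, $\rho_g=q$, $\rho_b=\varepsilon_1\in(\varepsilon,1)$, and $\omega=e\,\omega_1$.
- **(b)** $\Delta<\delta<1-q$, $\rho_g=0$, $\Delta/\delta<\rho_b<1$, $\rho_0=q/(1-\delta)$, and $\omega=\omega_1$.

In both, a good gene used as a classifier has error $q$, and a bad gene has error above $\varepsilon$. One reference gene is always good. The others form infinite panels indexed by $(n,k)$, $0\le k\le n$. The family of distributions consists of all choices of $D$ and of the types.

Under the prior, types are independent, and a gene in panel $(n,k)$ is bad with odds $\omega\{(1-\rho_g)/(1-\rho_b)\}^k$. Types remain independent given the data. Each flagged subject multiplies a gene's odds by $\rho_b/\rho_g$ (possibly infinite) if it errs, and by $(1-\rho_b)/(1-\rho_g)$ otherwise. Unflagged subjects leave the odds unchanged.

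To *select* a gene at step $n$, let $k$ be the number of flagged subjects so far, and take the first gene of panel $(n,k)$ with no training error. Such a gene exists almost surely; on the exceptional samples, use the reference gene. The posterior odds of the selected gene are exactly $\omega$, however large $n$ is. This is an extreme form of selection bias (Ambroise and McLachlan, 2002).

The classification rule works in blocks of $D$ steps. It uses constants $\kappa,\lambda>0$ specified in Lemma 2 of the Appendix, and $M=\lceil De^{\lambda D}\rceil$.

1. At the first step of a block, select a gene.
2. At each later step, keep the gene unless its posterior odds have fallen below $\omega_1$. In that case, select a new one at once. The resulting gene is $C_n$.
3. At the end of block $b$, compute the posterior probability $\Pi_b$ of the event $E_b$ that all genes used in the block are good.
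4. If $\Pi_b\ge\kappa$ or $b=M$, use the reference gene at all later steps. Otherwise start another block.

All errors are at least $q$, and they equal $q$ after step $MD$. Hence Assumption 1 holds with $p_0=MD$, and the limiting error is $q$.

### 4.2 Example 2: polynomial interpolation

This example uses the interpolation property behind secret sharing (Shamir, 1979). Fix $\delta\in(\Delta,1-q)$ and a positive integer $h$ with

$$\delta(1-2^{-h})>\Delta,\qquad 6\cdot2^{-h}<1-\alpha/\alpha_1.$$

Let $F_k$ be the field with $2^{k+h}$ elements. With probability $\delta$ a subject is flagged, has label 1, and carries a pair $(u_k,v_k)\in F_k^2$ for every $k\ge1$. Otherwise it has a blank feature, and has label 1 with probability $q/(1-\delta)$.

The pairs are independent, and each $u_k$ is uniform. An index $k$ is *good* if $v_k=f_k(u_k)$ for a fixed polynomial $f_k$ of degree below $k$. It is *bad* if $v_k$ is uniform and independent of $u_k$.

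Given a sample with $k$ flagged subjects, the rule interpolates their $k$th pairs by a polynomial of degree below $k$. It predicts 1 exactly for flagged subjects whose $k$th pair lies on the graph. If $k=0$ or two of the abscissae coincide, it predicts 0 everywhere.

This rule is permutation invariant. Its error is $q$ if $k$ is good and the abscissae are distinct. Otherwise its error is at least $q+\delta(1-2^{-h})>\varepsilon$.

## 5 CONCLUSION

The goal of Fu *et al.* can be met for every classification rule whose error settles below the threshold. The worst-case overhead has order $(\log\nu)/(\alpha I)$ for $\alpha\le1/2$, and neither resampling nor weak monotonicity with unknown lag improves this order. An investigator can avoid the factor $1/\alpha$ by returning a classifier that has already been tested.

The hard rules are artificial and use infinitely many features, so the lower bounds do not apply to a particular method such as linear discriminant analysis. We have not determined the exact constant for $q>0$. As $\alpha\to0$, our bounds leave $\alpha Ic^*$ asymptotically between $1/e$ and $1/(1-\varepsilon)$. The order for permutation-invariant rules with $q$ close to $\varepsilon$ also remains open.

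## A APPENDIX

We use Ville's (1939) inequality: a non-negative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$.

### A.1 Proof of Theorem 1

**LEMMA 1.** *Condition on $\mathcal F_n$ and consider an audit of $C_n$.*

*(i) If $\pi_n>\varepsilon$, then $\Pr(T<\infty)\le1-\Delta$.*

*(ii) If $\pi_n\le q$ and $0<s<1$, then $E\exp\{s(1-s)IT\}\le e^{sd}$.*

*Proof.* For $q=0$, the audit is passed exactly when the first subject is classified correctly, and $I=d$. Both claims follow.

Let $q>0$. Extra errors can only increase $T$, so by coupling it suffices to treat error rates $\varepsilon$ in (i) and $q$ in (ii). Now $L_k$ is the likelihood ratio of $\varepsilon$ to $q$. Splitting according to the first outcome and using $L_T<1$ gives

$$\Pr\nolimits_\varepsilon(T<\infty)=E_q(L_T;\,T<\infty)\le(1-q)\frac{1-\varepsilon}{1-q}+q=1-\Delta.$$

For (ii), let $\psi(s)=\log E_qL_1^s$. At error rate $q$, the walk $\log L_k$ has drift $-I$, so $T<\infty$ almost surely. Also $L_T\ge e^{-d}$, since $L_{T-1}\ge1$. Optional stopping of the non-negative martingale $L_k^se^{-k\psi(s)}$ gives $E_qe^{-\psi(s)T}\le e^{sd}$.

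It remains to show that $f(s)=-\psi(s)-s(1-s)I$ is non-negative. We have $f(0)=f(1)=f'(0)=0$. Moreover $\psi''(s)$ is a constant multiple of $p_s(1-p_s)$, where the tilted error probability $p_s=q^{1-s}\varepsilon^se^{-\psi(s)}$ increases from $q$ to $\varepsilon\le1/2$. Thus $f'$ is concave. By Rolle's theorem it vanishes at some $s_0\in(0,1)$, so it is non-negative before $s_0$ and non-positive afterwards. Hence $f\ge0$. ∎

*Validity.* Put $H_0=0$. Given the whole data sequence, the probability that $N=n$ is

$$\min(H_n,1)-\min(H_{n-1},1)=\phi_n(H_n-H_{n-1}),$$

where $\phi_n\in[0,1]$ is $\mathcal F_n$-measurable. It equals 1 if $H_n<1$, and 0 if $H_{n-1}\ge1$.

Fix chain $r$, and let $t_0=r,t_1,\dots$ be the stopping times, possibly infinite, at which it places its stakes. The constant $K=(1-\alpha_0\Delta)/\Delta$ satisfies

$$K=-\alpha_0+gK=(1-\alpha_0)+(1-\Delta)gK.\tag{A.1}$$

Define

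$$G_j=\phi_{t_j}w_rg^j\big(\mathbf 1\{\pi_{t_j}>\varepsilon\}-\alpha_0\big),\qquad V_j=Kw_rg^j\,\mathbf 1\{H_{t_j-1}<1\},$$

with both equal to zero if $t_j=\infty$. Then $G_j+E(V_{j+1}\mid\mathcal F_{t_j})\le V_j$, as the following three cases show.

- If $t_j=\infty$ or $H_{t_j-1}\ge1$, all terms vanish.
- If $H_{t_j-1}<1\le H_{t_j}$, then $V_{j+1}=0$, and the claim follows from $K\ge1-\alpha_0$.
- If $H_{t_j}<1$, then $\phi_{t_j}=1$. Use the first equality in (A.1) when $\pi_{t_j}\le\varepsilon$. Otherwise use the second, with Lemma 1(i).

Summing over $j$ gives $E\sum_jG_j\le Kw_r\le(\alpha-\alpha_0)\mu_r$. The sum of $|G_j|$ over all $j$ and all chains is at most 1, which justifies the interchanges. Summing over chains,

$$\Pr(N<\infty,\ \pi_N>\varepsilon)-\alpha_0\Pr(N<\infty)\le\alpha-\alpha_0.$$

This implies (V).

*Overhead.* Let $k_r=\lceil\log(1/w_r)/\log g\rceil$, so that $k_r\sim\log r/\log g$. Chain $r$ places a stake of at least 1 at time $t_{k_r}$, and hence $N\le t_{k_r}$.

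If $q=0$, then $t_{k_r}=r+k_r$ almost surely on $\{\nu=r\}$. This gives every overhead above $1/\log g$.

If $q>0$, fix $s\in(0,1)$ and put $\theta=s(1-s)I$. Let $A_r$ be the event that the first $k_r$ stakes of chain $r$ are all placed, and placed on classifiers with error at most $q$. Up to a null set, $A_r$ contains $\{\nu=r\}$. Successive conditioning in Lemma 1(ii) gives

$$E\big(e^{\theta(t_{k_r}-r)};A_r\big)\le e^{sdk_r}.$$

By Markov's inequality,

$$\Pr\left(\nu=r,\ N>r+\frac{\log\{1/(\beta\mu_r)\}+sdk_r}{\theta}\right)\le\beta\mu_r.$$

Sum over $r$ and use $\log(1/\mu_r)\sim\log r$. With $a=d/\log g$, we obtain every overhead above

$$\frac{1+sa}{s(1-s)I}=\frac1I\left(\frac1s+\frac{1+a}{1-s}\right).$$

The minimum over $s$ is $(1+\sqrt{1+a})^2/I$. In both cases the theorem follows because $\log g\to\gamma$ as $\alpha_0\uparrow\alpha$. ∎

### A.2 Proof of Theorem 2 and the corollary

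Consider Example 1 with $D$ fixed. Probabilities now include the prior. Let $I_1$ be $I$ with $\varepsilon$ replaced by $\varepsilon_1$.

**LEMMA 2.** *In setting (a), let $\lambda>I_1\log(1+\omega)$. In setting (b), let $\lambda=-\log(1-\alpha_1\delta)$. There are $\kappa,\kappa'>0$, not depending on $D$, such that whenever block $b$ is run,*

$$\Pr(\Pi_b\ge\kappa\mid\mathcal F_{(b-1)D})\ge\kappa'e^{-\lambda D}.$$

*Proof.* The *record* of the block consists of its flags after the first step, and the errors made within the block by each of its genes after selection. The record determines the number $R$ of genes used and their odds $O_1,\dots,O_R$ at the end of the block. It therefore determines $\Pi_b=\prod_i(1+O_i)^{-1}$.

Given the data so far and the types of previously selected genes, a newly selected gene is good with probability $1/(1+\omega)$. Its later errors follow the law of its type. Multiplying conditional probabilities step by step gives, for any event $A$ of the record,

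$$\Pr(E_b\cap A\mid\mathcal F_{(b-1)D})=E_0\{(1+\omega)^{-R};A\},\tag{A.2}$$

where the subscript 0 refers to the process in which every selected gene is given the good type.

*Setting (b).* In this process a new gene is selected at each flagged subject, so $R-1$ is binomial with parameters $D-1$ and $\delta$. Since $1/(1+\omega)=1-\alpha_1$, equation (A.2) shows that $E_b$ has conditional probability $(1-\alpha_1)(1-\alpha_1\delta)^{D-1}$. On $E_b$ we have $O_i=\omega(1-\rho_b)^{R-i}$, and so $\Pi_b\ge e^{-\omega/\rho_b}$. Take $\kappa=e^{-\omega/\rho_b}$ and $\kappa'=1-\alpha_1$.

*Setting (a).* Let $\xi_1,\dots,\xi_{D-1}$ be the successive increments in the log odds of the gene in use, measured before any replacement. Under $\Pr_0$ they are independent and identically distributed, with $E_0\xi_i=-I_1$ and $E_0e^{\xi_i}\le1$.

Each of the $R-1$ discarded genes contributes less than $-1$ to their sum. The last gene contributes at most $S=\max_{0\le m\le D-1}\sum_{i>m}\xi_i$. Ville's inequality, applied in reverse order, gives $\Pr_0(S\ge y)\le e^{-y}$, so $E_0S\le1$. Taking expectations in $\sum_i\xi_i\le-(R-1)+S$ yields

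$$E_0R\le2+DI_1.\tag{A.3}$$

Next put $m_0=\sqrt{q\varepsilon_1}+\sqrt{(1-q)(1-\varepsilon_1)}<1$. Given that a gene is selected $j$ steps before the end of the block, the square root of its final odds has mean $\sqrt\omega\,m_0^j$. At most one gene is selected per step, and $\log(1+x)\le\sqrt x$. Therefore

$$E_0\log(1/\Pi_b)\le\frac{\sqrt\omega}{1-m_0}.\tag{A.4}$$

Write $\lambda=(1+\eta)I_1\log(1+\omega)$ with $\eta>0$. By (A.3) and Markov's inequality, $R\le(1+\eta)(2+DI_1)$ with $\Pr_0$-probability at least $\eta/(1+\eta)$. By (A.4), we can choose $\kappa>0$, independently of $D$, so that $\Pr_0(\Pi_b<\kappa)\le\eta/(2+2\eta)$. Then (A.2) bounds the required probability below by

$$\frac{\eta}{2+2\eta}(1+\omega)^{-(1+\eta)(2+DI_1)}=\kappa'e^{-\lambda D}.\qquad∎$$

Now let $c<c_-$. Use setting (b) if the first term defining $c_-$ is the larger, and setting (a) otherwise. Taking $\alpha_1$ close to $\alpha$, and $\delta$ close to $\Delta$ or $\varepsilon_1$ close to $\varepsilon$, we can choose $\lambda$ with $c\lambda<1$. This fixes one classification rule for all $D$.

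Let $b^*$ be the first block with $\Pi_b\ge\kappa$, or $\infty$ if there is none, and put $\sigma=D\min(b^*,M)$. Lemma 2 and the choice of $M$ give $\Pr(b^*=\infty)\le e^{-\kappa'D}$.

Suppose that $N$ satisfies (V) on the family. At every step $n\le\sigma$, the gene in use is bad with probability at least $\alpha_1$, given $\mathcal F_n$ and $U$. Averaging (V) over the prior,

$$\alpha\ge\sum_n\Pr(N=n\le\sigma,\ \pi_n>\varepsilon)\ge\alpha_1\Pr(N\le\sigma).$$

The event $\{b^*=b,\ N>bD\}$ is determined by $\mathcal F_{bD}$ and $U$, and on it $E_b$ has conditional probability at least $\kappa$. Summing over $b$,

$$\Pr(b^*<\infty,\ N>\sigma,\ E_{b^*})\ge\kappa\big(1-\alpha/\alpha_1-e^{-\kappa'D}\big).$$

On this event $\nu\le\sigma-D+1\le MD$ and $N-\nu\ge D$.

Take $\beta=\kappa(1-\alpha/\alpha_1)/2$ and any $B$. Since $\log(MD)=\lambda D+O(\log D)$ and $c\lambda<1$, we have $D>c\log(MD)+B$ for large $D$. The prior average of the probability in (O) then exceeds $\beta$, so (O) fails for some member of the family. This proves Theorem 2. ∎

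For the corollary, Theorems 1 and 2 give $c_-\le c^*\le c_+$, and at $q=0$ this forces $c^*=1/\gamma$. In general $d\le\Delta/(1-\varepsilon)\le2\Delta$ and $\gamma\ge\alpha\Delta$, so $d/\gamma\le2/\alpha$. Using $I=d$ when $q=0$, we get $c_+\le(1+\sqrt3)^2/(\alpha I)<8/(\alpha I)$ in both cases. For $\alpha\le1/2$,

$$\log\{1+e\alpha/(1-\alpha)\}=\log\{1+(e-1)\alpha\}-\log(1-\alpha)<4\alpha,$$

which gives the lower bound. ∎

### A.3 Proof of Theorem 3

In Example 2, choose $\alpha_1$ and $\delta$ so that $c\ell<1/\delta$, where $\ell=-\log(1-\alpha_1)$. Under a first prior, the indices are independently bad with probability $\alpha_1$, and the polynomials are independent and uniform.

Generate the data as follows. Independently of the types, draw the flags, the labels, all abscissae, and uniform provisional values for all ordinates. For a bad index $k$, keep the provisional values. For a good index $k$, let $f_k$ interpolate the provisional $k$th pairs of the first $k$ flagged subjects, and compute all $k$th ordinates from $f_k$. If those $k$ abscissae are not distinct, draw $f_k$ uniformly instead. Either way $f_k$ is uniform given the abscissae, so the data have the required law.

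Let $\Omega$ be the event that these $k$ abscissae are distinct for every $k$. It does not depend on the types, and

$$\Pr(\Omega^c)\le\sum_kk^22^{-k-h}=6\cdot2^{-h}.$$

On $\Omega$, the type of index $k$ has no effect on the data until more than $k$ flagged subjects have arrived. Hence the event that $\Omega$ holds and $N$ stops with exactly $k\ge1$ flagged subjects is independent of that type. Stopping with $k=0$ always gives an error above $\varepsilon$. So (V) implies $\alpha_1\Pr(\Omega,\ N<\infty)\le\alpha$, and

$$\Pr(\Omega,\ N=\infty)\ge\beta_0:=1-\alpha/\alpha_1-6\cdot2^{-h}>0.\tag{A.5}$$

Fix $D$, and let $J$ be the start of the first run of $D$ good indices. Define a second prior by making every index $k\ge J+D$ good, and generate its data from the same variables. Let $\tau_k$ be the arrival time of the $k$th flagged subject. On $\Omega$, the two data sequences agree through time $\tau_{J+D}$. On the event in (A.5), the second sequence therefore has

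$$N>\tau_{J+D},\qquad \nu\le\tau_J.$$

The index $J$ is independent of the flags, so $(\tau_{J+D}-\tau_J)/D\to1/\delta$ in probability as $D\to\infty$. Splitting the indices into groups of $D$ shows that $EJ\le De^{\ell D}$, whence $E\tau_J\le De^{\ell D}/\delta$. By Markov's inequality, $\log\tau_J\le\ell D+2\log D$ with probability tending to one.

Since $c\ell<1/\delta$, for every $B$ the probability in (O), averaged over the second prior, is at least $\beta_0-o(1)$. Thus (O) fails with $\beta=\beta_0/2$. ∎

### A.4 Proof of the proposition and Remark 1

For the proposition, fix an integer $M$ and $0<q_1<q<\varepsilon<\varepsilon_1<1$. Give each subject two genes with error rates $q_1$ and $\varepsilon_1$, and an independent coin with success probability $p=(q-q_1)/(\varepsilon_1-q_1)$. For $n\le M$, let $C_n$ be the second gene if the coin of subject $n$ succeeds, and the first gene otherwise. For $n>M$, use the first gene. Both assumptions hold.

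The indicators $Q_2,\dots,Q_M$ are independent with mean $q$, exactly as for a fixed classifier with error $q$. For $n\le M$, the error $\pi_n$ is independent of $Q_2,\dots,Q_n$ and $U$. Hence (V) gives $p\Pr(N\le M)\le\alpha$, and the same bound holds for the fixed classifier. Let $M\to\infty$, $q_1\downarrow0$ and $\varepsilon_1\downarrow\varepsilon$. ∎

For Remark 1, compute the ratio $L_k$ for every $C_r$, and accept $C_r$ once $L_k\le\alpha\mu_r$. If $\pi_r>\varepsilon$, then $1/L_k$ is a supermartingale. By Ville's inequality and a union bound, the probability of ever accepting such a classifier is at most $\alpha$.

Let $\nu_0\le\nu$ be the first $r$ with $\pi_r\le q$. This is a stopping time. Fix $c>c'>1/I$ and $\beta>0$. By coupling with error rate $q$ and the strong law, there is a constant $B'$ such that, with conditional probability at least $1-\beta$, the ratio for $C_{\nu_0}$ satisfies $-\log L_k\ge k/c'-B'$ for all $k$. On this event $C_{\nu_0}$ is accepted by time $\nu+c\log\nu+B$, for a constant $B$ not depending on the rule or on $P$.

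If an earlier classifier may be returned, return the first one accepted. If instead Assumption 1 holds with known $p_0$, stop $p_0$ steps after the first acceptance. The current classifier is then at least as accurate as the accepted one, and the wait only increases $B$ by $p_0$. ∎
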